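# A Short Convergence Proof for Decentralized Stochastic Subgradient-type Methods with Communication Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Xiao and Liu recently gave a global convergence theorem for decentralized stochastic subgradient-type methods with unbiased or contractive compression. We present a short, self-contained proof, in which one martingale lemma and one scalar lemma handle all three timescales. For unbiased compression we obtain the theorem as stated. For contractive compression, the original proof uses a bound on the compressor's output that does not follow from the hypotheses, and we show by a counterexample that the printed statement is false. We prove its full conclusion under a growth condition weaker than that bound. The condition holds automatically for every concrete compressor considered in the original paper.

## 1 Introduction

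This paper concerns methods for the decentralized optimization problem

$$
\min_{x_1,\dots,x_d}\ \sum_{i=1}^d f_i(x_i)\qquad\text{s.t.}\quad x_i=x_j\ \text{ for all }(i,j)\in\mathtt E, \tag{DOP}
$$

where $d$ agents exchange compressed messages along the edges $\mathtt E$ of a connected undirected graph. The costs $f_i$ are locally Lipschitz and need not be convex or Clarke regular.

There are two main approaches to compression. Methods such as QDGD [12] transmit an unbiased quantization of the iterate. Methods such as CHOCO-SGD [7] apply a contractive operator to the difference between the iterate and a copy held by the neighbors. Their analyses rely on smoothness or convexity. Without these properties, one usually compares the iterates with a differential inclusion [3, 4, 5], as was done for uncompressed decentralized methods in [14].

Zhang, Xiao and Liu [1] combined these two subjects. Their main result, [1, Theorem 3.14], asserts convergence for both kinds of compression, with step-sizes that may decay almost as slowly as $1/\log k$. Their proof, the only one we know, treats each timescale by a separate argument. We show that the same two elementary lemmas serve for all of them.

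### 1.1 The framework

Let $Z_k=[z_{1,k},\dots,z_{d,k}]\in\mathbb R^{m\times d}$ collect the agents' variables, let $W$ be the mixing matrix, and put $L:=I_d-W$. The framework of [1] is

$$
Z_{k+1}=Z_k-\theta_kZ_kL+\theta_kE_{k+1}(W-\Sigma)-\eta_k(H_k+\Xi_{k+1}). \tag{DESC}
$$

Here $H_k$ is the update direction, $\Xi_{k+1}$ is the evaluation noise and $E_{k+1}$ is the compression error. With a compressor $C$ acting column by column, the two sub-frameworks are

$$
\Sigma=\mathrm{Diag}(W),\qquad E_{k+1}=C(Z_k,\omega_{k+1})-Z_k, \tag{DESC-Unb}
$$

$$
\Sigma=I_d,\qquad E_{k+1}=\hat Z_{k+1}-Z_k,\qquad \hat Z_{k+1}=\hat Z_k+\gamma_kC(Z_k-\hat Z_k,\omega_{k+1}). \tag{DESC-Con}
$$

### 1.2 Contributions

- **Simplification.** We prove the convergence theorem (Theorem 3.8) from textbook facts. We use no lemma of [1] and quote no theorem on stochastic approximation. Table 1 compares the two proofs.

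- **Correction.** The contractive half of [1, Theorem 3.14] is false as printed (Proposition 4.1). The proof of [1, Lemma 3.10] asserts that the residuals $C(Z_k-\hat Z_k,\omega_{k+1})-(Z_k-\hat Z_k)$ are bounded, but only their second moments are controlled. We need only the weaker condition (G) of Section 3.1. Our theorem therefore covers every case in which that assertion is true.

| Step | Proof in [1] | This paper |
|---|---|---|
| Martingale noise | Two blockwise concentration arguments (Lemmas 3.9, 3.13) and [2, Proposition 4.4] | Lemma 2.3, with no blocks |
| Compression error | Robbins–Siegmund theorem, then unrolled products (Lemmas 3.8–3.10) | Lemma 2.4 for $\log(1+\Vert Z_k-\hat Z_k\Vert)$ |
| Consensus | A matrix differential inclusion, once per sub-framework (Propositions 3.7, 3.11) | Lemma 2.4 along the eigenvectors of $L$ |
| Averaged iterates | Proposition 3.12 and the limit-set theory of [3], quoted as Lemma 2.14 | A direct compactness argument |

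*Table 1: Ingredients of the two proofs.*

The order of the steps and the one-step bound (3.3) come from [1]. Definition 2.2 is a form of the Kushner–Clark noise condition [9], in the spirit of Kulkarni and Horn [8]; see also [13]. Lemma 2.3 is a variant of the classical $o(1/\log k)$ criterion [2, Proposition 4.4], proved with a Freedman-type supermartingale [6]. Taking logarithms is a familiar way to handle multiplicative noise. Section 3.3 condenses the standard compactness and non-escape argument of [10], [5] and [4, Section 3], and is included to keep the proof complete.

### 1.3 Organization

Section 2 fixes the notation and states the two lemmas, whose proofs are in the Appendix. Section 3 proves the convergence theorem. Section 4 gives the counterexample, and Section 5 concludes.

## 2 Preliminary

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, $\mathbf 1$ for the all-ones vector in $\mathbb R^d$, and $[d]:=\{1,\dots,d\}$. Step-sizes are positive and deterministic.

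The variables $Z_k,\hat Z_k,\Xi_k,\omega_k$ are adapted to a filtration $\{\mathcal F_k\}$, and each $\omega_{k+1}$ is a fresh sample, independent of $\mathcal F_k$. We abbreviate $\mathbb E_k:=\mathbb E[\,\cdot\mid\mathcal F_k]$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to a fixed sample path.

### 2.2 Mixing matrix

The matrix $W$ is symmetric and doubly stochastic, and its off-diagonal entries are positive exactly on the edges. We have $v^\top Lv=\frac12\sum_{i,j}W_{ij}(v_i-v_j)^2$, and the graph is connected. Hence $L\mathbf 1=0$, and $\mathbf 1^\perp$ has an orthonormal basis of eigenvectors of $L$ with positive eigenvalues.

### 2.3 Set-valued mapping and differential inclusion

For $\Phi:\mathbb R^m\rightrightarrows\mathbb R^m$, let $\Phi^\epsilon(z)$ be the set of all $v+w$ such that $\|w\|\le\epsilon$ and $v\in\Phi(y)$ for some $y$ with $\|y-z\|\le\epsilon$. A *trajectory* of $\dot z\in-\Phi(z)$ is a locally absolutely continuous curve on $[0,\infty)$ that satisfies the inclusion almost everywhere.

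**Definition 2.1.** A continuous function $\psi$ is a *Lyapunov function* with closed *stable set* $\mathcal A$ if $\psi(y(t))\le\psi(y(0))$ for every trajectory $y$ and every $t>0$, with strict inequality whenever $y(0)\notin\mathcal A$.

### 2.4 Negligible perturbations

In this subsection, $\{b_k\}$ is a positive sequence tending to zero.

**Definition 2.2.** A sequence $\{e_k\}$ of scalars, vectors or matrices is *$b$-negligible* if for each $\delta>0$ there is an $N$ such that

$$
\Big\|\sum_{k=s}^{n-1}e_k\Big\|\le\delta+\delta\sum_{k=s}^{n-1}b_k\qquad\text{for all }n\ge s\ge N. \tag{2.1}
$$

The following rules are immediate. Negligibility is preserved by sums and by fixed linear maps. Every sequence $e_k=o(b_k)$ is $b$-negligible, and every $b$-negligible sequence tends to zero. If $b_k\le b_k'$ for all large $k$, then $b$-negligible sequences are $b'$-negligible.

The first lemma shows that martingale noise is negligible. The second shows that a negligible perturbation cannot overcome a restoring drift.

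**Lemma 2.3.** *Let $X_k$ be $\mathcal F_{k+1}$-measurable, with $v_k:=\mathbb E_k\|X_k\|^2<\infty$ and $\mathbb E_kX_k=0$. Then $\{X_k\}$ is $b$-negligible almost surely on the event*

$$
\|X_k\|\log k\to0\qquad\text{and}\qquad v_k\log k=o(b_k). \tag{2.2}
$$

**Lemma 2.4.** *Let $\sum_kb_k=\infty$, let $\{e_k\}\subset\mathbb R$ be $b$-negligible, and let $g:\mathbb R\to\mathbb R$ be strictly increasing with $g(0)=0$. If $\{x_k\}$ is bounded below and*

$$
x_{k+1}\le x_k-b_kg(x_k)+e_k\qquad\text{for all large }k,
$$

*then $\limsup_kx_k\le0$.*

## 3 Convergence Guarantees for the Framework

Section 3.1 lists the hypotheses, Section 3.2 proves consensus, and Section 3.3 treats the averaged iterates.

### 3.1 Basic assumptions

The following are Assumptions 3.1, 3.2, 3.4 and 3.6 of [1].

**Assumption 3.1.**

1. There are locally bounded mappings $\Phi_i:\mathbb R^m\rightrightarrows\mathbb R^m$ with closed graphs, and numbers $\epsilon_k\ge0$, such that
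$$
h_k:=\tfrac1dH_k\mathbf 1\in\operatorname{conv}\Big(\tfrac1d\sum_{i=1}^d\Phi_i^{\epsilon_k}(z_{i,k})\Big).
$$
If $\{Z_k\}$ is bounded, then $\{H_k\}$ is bounded and $\epsilon_k\to0$.

2. The inclusion
$$
\dot z\in-\Phi(z),\qquad\Phi(z):=\operatorname{conv}\Big(\tfrac1d\sum_{i=1}^d\Phi_i(z)\Big), \tag{3.1}
$$
has a locally Lipschitz Lyapunov function $\psi$ with stable set $\mathcal A$, and $\psi(\mathcal A)$ is finite.

3. We have $\mathbb E_k\Xi_{k+1}=0$ and $\|\Xi_{k+1}\|\le K_k$, where $K_k$ is $\mathcal F_k$-measurable and $\{K_k\}$ is bounded if $\{Z_k\}$ is.

4. The step-sizes satisfy $\sum_k\eta_k=\infty$, $\gamma_0=1$, and
$$
\frac{\eta_k}{\theta_k}\to0,\qquad\frac{\theta_k}{\gamma_k}\to0,\qquad\theta_k\log k\to0,\qquad\gamma_k\log k\to0,\qquad\frac{\theta_k^2}{\eta_k}\log k\to0.
$$

Item 3 spells out the uniform boundedness of the noise assumed in [1]. It allows a constant bound, and also a bound that grows with $\max_{l\le k}\|Z_l\|$.

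**Assumption 3.2.** For every $x\in\mathbb R^m$, the compressor satisfies the following.

- In (DESC-Unb), $\mathbb E_\omega C(x,\omega)=x$ and $\|C(x,\omega)\|\le\beta\|x\|$ almost surely, for a constant $\beta$.
- In (DESC-Con), $\mathbb E_\omega\|C(x,\omega)-x\|^2\le(1-\alpha)\|x\|^2$, for a constant $\alpha\in(0,1]$.

**Assumption 3.3.** Almost surely, $\sup_k\|Z_k\|<\infty$.

For (DESC-Con), define

$$
D_k:=Z_k-\hat Z_k,\qquad S_{k+1}:=C(D_k,\omega_{k+1})-D_k,\qquad u_k:=\|D_k\|,\qquad\sigma_k:=\frac{\|S_{k+1}\|}{1+u_k}.
$$

Summing Assumption 3.2 over the columns gives

$$
\mathbb E_k\sigma_k\le(\mathbb E_k\sigma_k^2)^{1/2}\le\sqrt{1-\alpha}\,\frac{u_k}{1+u_k}\le1. \tag{3.2}
$$

Our result for (DESC-Con) holds on the event

$$
\sigma_k\,\gamma_k\log k\to0. \tag{G}
$$

**Remark 3.4.** The event (G) has probability one in each of the following cases.

- (a) The sequence $\{S_k\}$ is almost surely bounded. This is the property used in the proof of [1, Lemma 3.10].
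- (b) For some constant $\beta$ and every $x$, $\|C(x,\omega)\|\le\beta(1+\|x\|)$ almost surely. This covers all deterministic contractive compressors. It also covers Random-$k$, Top-$k$ and rescaled quantization, which are the contractive compressors appearing in [1].
- (c) The compressor is any contractive one, and $\sum_k(\gamma_k\log k)^2<\infty$.

In (a) and (b), $\{\sigma_k\}$ is bounded and $\gamma_k\log k\to0$. In (c), the series $\sum_k(\sigma_k\gamma_k\log k)^2$ has finite expectation by (3.2).

Assumptions 3.1–3.3 are in force for the rest of Section 3.

### 3.2 Consensus analysis

The noise in the recursion for $u_k$ scales with $u_k$, which is not known to be bounded. Passing to $\log(1+u_k)$ normalizes the noise, so no separate proof of boundedness is needed.

**Lemma 3.5.** *For (DESC-Con), $E_k\to0$ almost surely on (G).*

*Proof.* We have $E_{k+1}=\gamma_kS_{k+1}-(1-\gamma_k)D_k$. For large $k$, this gives

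$$
\|E_{k+1}\|\le(1-\gamma_k)u_k+\gamma_k\sigma_k(1+u_k). \tag{3.3}
$$

On (G) we have $\gamma_k\sigma_k\to0$, so $\|E_{k+1}\|=O(1+u_k)$. The sequences $Z_k,H_k,\Xi_k$ are bounded and $\eta_k=o(\theta_k)$, so (DESC) yields $\|Z_{k+1}-Z_k\|=O(\theta_k)(1+u_k)$. Since $D_{k+1}=(Z_{k+1}-Z_k)-E_{k+1}$, we obtain

$$
\frac{u_{k+1}-u_k}{1+u_k}\le-\gamma_k\frac{u_k}{1+u_k}+\gamma_k\sigma_k+O(\theta_k).
$$

Put $x_k:=\log(1+u_k)$. By concavity of the logarithm, the left-hand side is at least $x_{k+1}-x_k$. Set $c:=1-\sqrt{1-\alpha}>0$ and $X_k:=\gamma_k(\sigma_k-\mathbb E_k\sigma_k)$. Using (3.2) and $u_k/(1+u_k)=1-e^{-x_k}$, we get

$$
x_{k+1}\le x_k-c\gamma_k(1-e^{-x_k})+X_k+O(\theta_k).
$$

By (3.2) and (G), we have $|X_k|\log k\to0$ and $(\mathbb E_kX_k^2)\log k\le\gamma_k^2\log k=o(\gamma_k)$. Thus $\{X_k\}$ is $\gamma$-negligible by Lemma 2.3. So is the term $O(\theta_k)=o(\gamma_k)$. As $\sum_k\gamma_k=\infty$, Lemma 2.4 gives $x_k\to0$. Hence $u_k\to0$, and (3.3) gives $E_{k+1}\to0$. ∎

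From now on the two sub-frameworks are treated together. Let $\bar z_k:=\frac1dZ_k\mathbf 1$.

**Proposition 3.6 (Consensus).** *Almost surely for (DESC-Unb), and almost surely on (G) for (DESC-Con), we have $z_{i,k}-\bar z_k\to0$ for all $i\in[d]$, and*

$$
\bar z_{k+1}=\bar z_k-\eta_kh_k+e_k\qquad\text{with }\{e_k\}\ \eta\text{-negligible}. \tag{3.4}
$$

*Proof.* Write (DESC) as

$$
Z_{k+1}=Z_k-\theta_kZ_kL-\eta_kH_k+M_k+R_k, \tag{3.5}
$$

where

$$
\begin{aligned}
&M_k=\theta_kE_{k+1}(W-\mathrm{Diag}(W))-\eta_k\Xi_{k+1},&&R_k=0&&\text{in (DESC-Unb)},\\
&M_k=-\eta_k\Xi_{k+1},&&R_k=-\theta_kE_{k+1}L&&\text{in (DESC-Con)}.
\end{aligned}
$$

In both cases $R_k\mathbf 1=0$, and $R_k=o(\theta_k)$ by Lemma 3.5.

In both cases we also have $\mathbb E_kM_k=0$ and $\|M_k\|\le\theta_kK_k'$, where $K_k'$ is $\mathcal F_k$-measurable and almost surely bounded in $k$. For (DESC-Unb), this uses $\|E_{k+1}\|\le(1+\beta)\|Z_k\|$. Since $\theta_k\log k\to0$ and $\theta_k^2\log k=o(\eta_k)$, Lemma 2.3 shows that $\{M_k\}$ is $\eta$-negligible. Multiplying (3.5) by $\frac1d\mathbf 1$ gives (3.4).

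Now let $Lv=\mu v$ with $\mu>0$. Multiplying (3.5) by $v$ gives

$$
Z_{k+1}v=Z_kv-\theta_k\mu Z_kv+(M_k+R_k-\eta_kH_k)v.
$$

The last term is $\theta$-negligible because $\eta_k=o(\theta_k)$. Apply Lemma 2.4, with $b_k=\theta_k$ and $g(x)=\mu x$, to each coordinate of the bounded sequences $\pm Z_kv$. This yields $Z_kv\to0$. Such vectors $v$ span $\mathbf 1^\perp$, so $Z_k-\bar z_k\mathbf 1^\top\to0$. ∎

### 3.3 Global convergence and main result

The remaining argument is deterministic. Fix a sample path on which $\{Z_k\}$ is bounded and the conclusions of Proposition 3.6 hold. Let $\tau_k:=\sum_{l<k}\eta_l$, and define the step functions $\bar z(t):=\bar z_k$ and $h(t):=h_k$ for $t\in[\tau_k,\tau_{k+1})$.

**Lemma 3.7.** *Every sequence $k_j\to\infty$ has a subsequence along which $\bar z(\tau_{k_j}+\cdot)$ converges, uniformly on compact intervals, to a trajectory of (3.1).*

*Proof.* The curves $y_j(t):=\bar z_{k_j}-\int_0^th(\tau_{k_j}+r)\,dr$ have bounded initial values and a common Lipschitz constant. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a Lipschitz curve $y$. If $\tau_{k_j}+t\in[\tau_n,\tau_{n+1})$, then $\sum_{k=k_j}^{n-1}\eta_k\le t$, and (3.4) gives

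$$
\|\bar z(\tau_{k_j}+t)-y_j(t)\|\le\Big\|\sum_{k=k_j}^{n-1}e_k\Big\|+\eta_n\|h_n\|.
$$

By (2.1), the right-hand side tends to zero locally uniformly in $t$. Hence $\bar z(\tau_{k_j}+\cdot)\to y$ as well.

To see that $y$ is a trajectory, fix $p\in\mathbb R^m$ and put

$$
\varphi(z):=\sup_{v\in\Phi(z)}\langle p,v\rangle=\frac1d\sum_{i=1}^d\sup_{v\in\Phi_i(z)}\langle p,v\rangle.
$$

This function is upper semicontinuous, because the $\Phi_i$ are locally bounded with closed graphs. By Assumption 3.1(1), there are $v_{i,k}\in\Phi_i^{\epsilon_k}(z_{i,k})$ with $\langle p,h_k\rangle\le\frac1d\sum_i\langle p,v_{i,k}\rangle$.

Suppose that $\bar z_k\to z$ along some indices tending to infinity. Along these indices, consensus gives $z_{i,k}\to z$, so the $v_{i,k}$ are bounded and their cluster points lie in $\Phi_i(z)$. Hence $\limsup\langle p,h_k\rangle\le\varphi(z)$ along them. In particular, $\limsup_j\langle p,h(\tau_{k_j}+r)\rangle\le\varphi(y(r))$ for each $r\ge0$. Fatou's lemma for bounded integrands now gives, for $t<t'$,

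$$
\langle p,y(t)-y(t')\rangle=\lim_j\int_t^{t'}\langle p,h(\tau_{k_j}+r)\rangle\,dr\le(t'-t)\sup_{t\le r\le t'}\varphi(y(r)).
$$

At any point $t$ where $y$ is differentiable, divide by $t'-t$ and let $t'\downarrow t$. We obtain $\langle p,-\dot y(t)\rangle\le\varphi(y(t))$. This holds for every $p$, and $\Phi(y(t))$ is compact and convex. Therefore $-\dot y(t)\in\Phi(y(t))$. ∎

**Theorem 3.8.** *Let Assumptions 3.1–3.3 hold. Then, almost surely for (DESC-Unb), and almost surely on (G) for (DESC-Con),*

$$
\lim_{k\to\infty}\operatorname{dist}\big(Z_k,\{z\mathbf 1^\top:z\in\mathcal A\}\big)=0,
$$

*and the sequences $\{\psi(z_{i,k})\}$, $i\in[d]$, converge to a common limit. In each case of Remark 3.4, these conclusions hold for (DESC-Con) with probability one.*

*Proof.* We first show that the bounded sequence $\psi_k:=\psi(\bar z_k)$ converges. Suppose it does not. Since $\psi(\mathcal A)$ is finite, we can choose levels

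$$
\liminf_k\psi_k<a<a'<\limsup_k\psi_k\qquad\text{with }a\notin\psi(\mathcal A).
$$

The sequence crosses $[a,a']$ upwards infinitely often. So there are indices $k_j<l_j$ with $k_j\to\infty$ such that

$$
\psi_{k_j}\le a,\qquad\psi_k>a\ \text{ for }k_j<k\le l_j,\qquad\psi_{l_j}>a'.
$$

Pass to a subsequence and a trajectory $y$ as in Lemma 3.7. Both $\bar z_{k_j}$ and $\bar z_{k_j+1}$ tend to $y(0)$. Hence $\psi(y(0))=a$, and so $y(0)\notin\mathcal A$.

No subsequence of the durations $\tau_{l_j}-\tau_{k_j}$ tends to zero, since along it we would have $\bar z_{l_j}\to y(0)$ and thus $a\ge a'$. The durations are therefore bounded below by some $t>0$. It follows that $\psi(\bar z(\tau_{k_j}+t))>a$ for large $j$. In the limit, $\psi(y(t))\ge\psi(y(0))$, which contradicts Definition 2.1. Hence $\{\psi_k\}$ converges.

Now let $\bar z_{k_j}\to z$ be any convergent subsequence. Lemma 3.7 gives a limit trajectory starting at $z$. Since $\{\psi_k\}$ converges, $\psi$ is constant along this trajectory, and so $z\in\mathcal A$. As $\{\bar z_k\}$ is bounded, $\operatorname{dist}(\bar z_k,\mathcal A)\to0$. Both conclusions now follow from $z_{i,k}-\bar z_k\to0$ and the uniform continuity of $\psi$ on bounded sets. ∎

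## 4 A Counterexample for Mean-square Contractive Compression

This section shows that (G) cannot simply be deleted from Theorem 3.8. It plays no part in the proof above. Rare large jumps are a known obstruction to almost sure convergence when step-sizes decay slowly; see, for example, [11, Theorem 2.2]. Here the jumps must come from one fixed contractive compressor, and the iterates must stay bounded.

**Proposition 4.1.** *There is an instance of (DESC-Con) with $m=d=2$ that satisfies Assumptions 3.1–3.3, in which $\{Z_k\}$ is bounded by a deterministic constant and*

$$
\limsup_{k\to\infty}\|z_{1,k}-z_{2,k}\|\ge\tfrac18\qquad\text{almost surely}.
$$

*Proof.* **Construction.** Take $W=\frac12\mathbf 1\mathbf 1^\top$, $\Xi_k=0$, $\Phi_i\equiv\{0\}$, $\psi\equiv0$, $\mathcal A=\mathbb R^2$ and $Z_0=\hat Z_0=0$. The step-sizes

$$
\gamma_k=(k+1)^{-1/24},\qquad\theta_k=\gamma_k^2,\qquad\eta_k=\gamma_k^3
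$$

satisfy Assumption 3.1(4). The iteration reads $Z_{k+1}=Z_k-\theta_k\hat Z_{k+1}L-\eta_kH_k$. With $\omega$ uniform on $[0,1]$, define

$$
C(x,\omega):=\begin{cases}x+(j^{1/6},0)^\top,&\text{if }x_2=j^{-1/3}\text{ for an integer }j\ge2\text{ and }\omega\le\frac1{2j},\\ x,&\text{otherwise.}\end{cases}
$$

The mean-square error is either $0$ or $j^{1/3}/(2j)=x_2^2/2$. So Assumption 3.2 holds with $\alpha=\frac12$.

The second coordinate of agent 1 will activate the compressor at the times $k_j:=j^2-1$, $j\ge2$. Note that $\gamma_{k_j}=j^{-1/12}$. Set $\hat w_{k_j+1}:=\gamma_{k_j}^5$, set $\hat w_k:=0$ at all other indices, and put $w_k:=\hat w_k+(\hat w_{k+1}-\hat w_k)/\gamma_k$. Let $H_k$ have first row zero and second row

$$
\eta_k^{-1}\big[(w_k-w_{k+1},\,0)-\theta_k(\hat w_{k+1},\,0)L\big].
$$

Since $w_k$ and $\hat w_k$ are $O(\gamma_k^4)$, we have $H_k=O(\gamma_k)$. Thus Assumption 3.1(1) holds with $\epsilon_k=\|H_k\|$.

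The compressor never changes second coordinates. By induction, the second rows of $Z_k$ and $\hat Z_k$ are $(w_k,0)$ and $(\hat w_k,0)$. Moreover, $w_k-\hat w_k$ equals $j^{-1/3}$ at $k=k_j$ and is nonpositive at all other times.

Let $B_{k_j}$ be the indicator of $\{\omega_{k_j+1}\le\frac1{2j}\}$, and let $B_k=0$ at other times. Let $p_k$ and $q_k$ be the first coordinates of $Z_k(1,-1)^\top$ and $\hat Z_k(1,-1)^\top$. Then the first row of $Z_k$ is $(p_k/2,-p_k/2)$, and

$$
q_{k+1}=(1-\gamma_k)q_k+\gamma_kp_k+B_k/\gamma_k,\qquad p_{k+1}=p_k-\gamma_k^2q_{k+1}. \tag{4.1}
$$

**Boundedness.** Put $V_k:=|p_k|+3\gamma_k|p_k-q_k|$. Write $\gamma=\gamma_k$ and $r:=q_{k+1}-p_k$. By (4.1),

$$
|r|\le(1-\gamma)|p_k-q_k|+B_k/\gamma,
$$

$$
p_{k+1}=(1-\gamma^2)p_k-\gamma^2r,\qquad p_{k+1}-q_{k+1}=-\gamma^2p_k-(1+\gamma^2)r.
$$

Since $\gamma_{k+1}\le\gamma$, once $\gamma\le\frac16$ we obtain

$$
V_{k+1}\le(1-\gamma^2+3\gamma^3)|p_k|+3\gamma\big(1+\tfrac\gamma2\big)|r|\le\big(1-\tfrac{\gamma^2}2\big)V_k+4B_k.
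$$

There are $2j$ indices strictly between $k_j$ and $k_{j+1}$. At each of them, $B_k=0$ and $\gamma_k^2\ge(j+1)^{-1/6}$. So for all $j$ beyond a deterministic index,

$$
\max_{k_j\le k\le k_{j+1}}V_k\le V_{k_j}+4,\qquad V_{k_{j+1}}\le e^{-j(j+1)^{-1/6}}(V_{k_j}+4).
$$

Each $V_k$ takes finitely many values. Hence $\sup_kV_k\le K$ for a deterministic constant $K$, and $V_{k_j}\to0$. In particular, $\{Z_k\}$ is bounded by a deterministic constant.

**Failure of consensus.** The $B_{k_j}$ are independent and $\sum_j\frac1{2j}=\infty$. By the second Borel–Cantelli lemma, almost surely $B_k=1$ infinitely often. Let $k\to\infty$ through these times, and put $n:=\lfloor1/(2\gamma_k)\rfloor$.

Since $V_k\to0$ along these times, (4.1) gives $\gamma_kq_{k+1}\to1$. Since $|p_l|\le K$, it also gives $q_{l+1}+K\ge(1-\gamma_l)(q_l+K)$ for all $l$. As $(1-\gamma_k)^n\ge\frac12$, it follows for large $k$ that $q_{k+i}\ge\frac12q_{k+1}-K>0$ for $1\le i\le n$. Using $\gamma_{k+n}/\gamma_k\to1$, we conclude that

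$$
p_k-p_{k+n}=\sum_{i=1}^n\gamma_{k+i-1}^2\,q_{k+i}\ge n\gamma_{k+n}^2\big(\tfrac12q_{k+1}-K\big)\to\tfrac14.
$$

Therefore $\limsup_k|p_k|\ge\frac18$. ∎

## 5 Concluding Remarks

Convergence of (DESC) rests on one property of the noise, the bound (2.1). This bound holds on intervals of every length and passes from a slower timescale to a faster one. It reduces both the compression error and the consensus error to the same scalar inequality.

The proof needs only that $\psi$ is continuous and that $\psi(\mathcal A)$ has empty interior. For contractive compression, condition (G) is sufficient, and Proposition 4.1 shows that some additional condition is required. We do not claim that (G) is the weakest one possible.

## Appendix

### A.1 Proof of Lemma 2.3

We use Ville's maximal inequality: a nonnegative supermartingale starting at $1$ ever reaches the level $a>0$ with probability at most $1/a$.

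By considering each coordinate, each sign and each rational $\delta>0$, it suffices to prove the one-sided version of (2.1) for real $X_k$ and a fixed $\delta$. For $s\ge2$, put $\lambda_s:=2\log(s)/\delta$ and

$$
U_{s,n}:=\prod_{k=s}^{n-1}\mathbb I\{\lambda_sX_k\le1\}\exp\big(\lambda_sX_k-\lambda_s^2v_k\big),\qquad n\ge s,
$$

where $\mathbb I$ denotes the indicator. For all real $x$ we have $\mathbb I\{x\le1\}e^x\le1+x+x^2$. So the $k$-th factor has conditional expectation at most $(1+\lambda_s^2v_k)e^{-\lambda_s^2v_k}\le1$. Thus $\{U_{s,n}\}_{n\ge s}$ is a nonnegative supermartingale starting at $1$, and

$$
\mathbb P\big(\sup\nolimits_nU_{s,n}>s^2\big)\le s^{-2}.
$$

By the Borel–Cantelli lemma, almost surely $\sup_nU_{s,n}\le s^2=e^{\lambda_s\delta}$ for all large $s$.

For $k\ge s$ we have $\lambda_s\le2\log(k)/\delta$. So on the event (2.2), for all large $s$ and all $k\ge s$, we have $\lambda_sX_k\le1$ and $\lambda_sv_k\le\delta b_k$. All the indicators then equal $1$, and taking logarithms gives

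$$
\sum_{k=s}^{n-1}X_k\le\delta+\lambda_s\sum_{k=s}^{n-1}v_k\le\delta+\delta\sum_{k=s}^{n-1}b_k\qquad\text{for all }n\ge s.\qquad∎
$$

### A.2 Proof of Lemma 2.4

Fix $\varepsilon>0$ and put $\delta:=\min\{\varepsilon,g(\varepsilon)/2\}$. We have $b_k\to0$ and $e_k\to0$, and $g(x_k)$ is bounded below. So we can choose $N$ such that, from $N$ on, the assumed recursion and (2.1) hold and $x_{k+1}\le x_k+\varepsilon$.

If $N\le s\le n$ and $x_k>\varepsilon$ for all $s\le k<n$, then summing the recursion gives

$$
x_n\le x_s+\delta-\delta\sum_{k=s}^{n-1}b_k. \tag{A.1}
$$

Since $\sum_kb_k=\infty$ and $\{x_k\}$ is bounded below, (A.1) forces $x_{N'}\le\varepsilon$ for some $N'\ge N$. For any $n>N'$, let $s-1$ be the last index before $n$ with $x_{s-1}\le\varepsilon$. Then $x_s\le2\varepsilon$, and (A.1) gives $x_n\le3\varepsilon$. As $\varepsilon$ was arbitrary, $\limsup_nx_n\le0$. ∎
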